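# On Bounded-Memory Learning of Halfspaces with Comparison Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of halfspaces from a stream. The learner can store only a few points, and can ask for their labels or for comparisons such as "which of these two points is closer to the boundary?". Hopkins, Kane, Lovett and Moshkovitz asked whether halfspaces with a margin, or with bounded bit complexity, can be learned in bounded memory, and whether they admit lossless sample compression. We answer both questions. For margin $\gamma$ in $\mathbb R^d$, we give a deterministic learner that never errs, abstains on an $\varepsilon$ fraction of the distribution, and stores $O(d\log(d/\gamma))$ points. Neither this number nor its number of queries depends on $\varepsilon$. A second learner makes only $\widetilde O(d\log^2(d/\gamma))$ queries. It also labels a pool of any size within that budget, where the previous worst-case bound was quadratic in $d$. Finally, we show that lossless compression requires size exponential in $d$, both with a margin and on the Boolean cube, and that it is not necessary for learning in bounded memory.

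## 1 Introduction

This paper concerns active learning with comparison queries, in the model of Kane et al. [2017]. An unknown halfspace labels a set of points in $\mathbb R^d$. An oracle reveals the label of a point, or tells which of two points is farther from the boundary. The learner must use few queries to produce a *reliable* classifier, one that may abstain but is never wrong.

Without assumptions, comparisons do not help when $d\ge3$. Kane et al. [2017] showed that they do help when the data have margin $\gamma$, or lie on the grid $\{0,\dots,N\}^d$. In these cases a parameter $\kappa$, the inference dimension, is respectively $O(d\log d\log(2/\gamma))$ and $O(d\log(Nd))$, and $O(\kappa\log\kappa\log n)$ queries suffice to label $n$ points. Their algorithm sorts a small sample, infers half of the remaining labels, and repeats. It must remember all these samples, so both its memory and its number of queries grow as the abstention rate $\varepsilon$ tends to zero.

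Hopkins et al. [2021] introduced a streaming model in which the memory must not grow. They proved that a class is learnable in this model if it has a *lossless compression scheme*, meaning that every sample has a small subsample supporting the same inferences. They found such schemes for rectangles, decision trees, and halfspaces in the plane. For halfspaces with a margin or with bounded bit complexity, they left open both lossless compression and bounded-memory learnability. They also asked whether lossless compression is necessary in general (see their Section 5.1). Memory exponential in $d$ is easy to achieve, by keeping one point in each cell of a fine partition. The substance of the problem is therefore quantitative: can the memory, or the compression size, be polynomial like the inference dimension?

We show that the memory can and the compression size cannot. We obtain three groups of results.

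1. We give a deterministic streaming learner for margin $\gamma$ that stores $O(k)$ points and makes $O(k^2)$ queries, where $k=d\log(d/\gamma)$, for every $\varepsilon$ (Theorem 1). For small $\gamma$, this memory is optimal among learners whose predictions are inferred from their stored points. On the grid, the same learner has memory and query complexity polynomial in $d$ and $\log N$.
2. We reduce the number of queries to $\widetilde O(d\log^2(d/\gamma))$, again with memory independent of $\varepsilon$ (Theorem 2). The bound also holds for labeling an arbitrary pool with no errors. It replaces the factor $\log n$ of Kane et al. [2017], which is of order $d\log(1/\gamma)$ for large well-separated pools, by $\log(d/\gamma)$. For small $\gamma$ we prove a lower bound of $\Omega(d\log(1/\gamma))$.
3. We determine what can be compressed. Preserving the labels *of the sample* takes $\Theta(d\log(1/\gamma))$ points for small $\gamma$, and this is also the order of the inference dimension (Theorem 3). Preserving *all inferences* takes $\gamma^{-\Theta(d)}$ points with a margin, and $(N+1)^{\Theta(d)}$ points on the grid (Theorem 4). Moreover, some class is learnable with two stored points and has no lossless scheme of any finite size (Theorem 5).

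Our first learner also yields an online algorithm. It labels every point of an i.i.d. stream of length $n$ on arrival, without mistakes, using $O(k)$ stored points and $\mathrm{poly}(k)\log n$ expected queries.

**Additional related work.** Reliable learning goes back to Rivest and Sloan [1988]. Comparisons have been studied under distributional assumptions [Hopkins et al., 2020a] and under noise [Hopkins et al., 2020b].

Several ingredients of our proofs are known. From Kane et al. [2017] we take inference from the consecutive differences of a sorted sample, the counting of subset sums, the boosting argument, and the use of geometrically scaled points in lower bounds. Enlarging a verified convex region by the margin, so as to learn with one-sided error, is the method of Bressan et al. [2021]. They use label queries only, at a cost exponential in $d$. The pattern of guessing a hypothesis and then checking a certificate for it appears in Hegedüs [1995]. Our Lemma 2 is an approximate Grünbaum inequality like that of Lobel et al. [2018], and the determinant potential in Lemma 1 is standard in linear bandits [Abbasi-Yadkori et al., 2011].

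## 2 Preliminaries and notation

Let $d\ge3$, let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\gamma\in(0,1]$. The *margin class* on a Borel set $X\subseteq B$ is
$$H(X,\gamma)=\{u\in B:\ |\langle u,x\rangle|\ge\gamma\ \text{ for all }x\in X\}.$$
The target is an unknown $w\in H(X,\gamma)$. The learner knows $\gamma$ but need not know $X$. A label query returns the sign of $\langle w,x\rangle$. A comparison query returns the sign of $|\langle w,x\rangle|-|\langle w,x'\rangle|$, which may be zero.

The *grid class* consists of the affine functions that do not vanish on $\{0,\dots,N\}^d$, with the same queries. Excluding zeros loses nothing. If zeros are labeled positive, add a tiny positive constant to the target. This only breaks ties between points of opposite labels, and does so in a known way.

For a finite $S\subseteq X$, a vector $u$ *agrees with $w$ on $S$* if the two give the same answers to all queries about points of $S$. The set $I_w(S)$ of *inferred* points consists of those $x\in X$ that get the same label from all hypotheses agreeing with $w$ on $S$. The *inference dimension* is the least $\kappa$ such that, for every $w$, every set $S$ of $\kappa$ points contains some $x\in I_w(S\setminus\{x\})$.

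**Definition 1 (Compression).** A subset $W\subseteq S$ is a *certificate* for $S$ if $S\subseteq I_w(W)$. It is *lossless* if $I_w(W)=I_w(S)$. A class has a lossless compression scheme of size $s$ if, for every target, every finite sample has a lossless subset of at most $s$ points.

**Definition 2 (Streaming learner, after Hopkins et al. [2021]).** A streaming learner reads, once, i.i.d. points from an unknown distribution $\mu$ on $X$. Its state consists of a list of stored points, a constant number of bits for each of them, and a constant number of counters. It can query only stored points. Its updates are arbitrary functions of the state, the incoming point, the answers and its coins. The final state determines a classifier that may abstain. The learner is *$(\varepsilon,\delta)$-reliable* if this classifier never mislabels a point of $X$ and, with probability at least $1-\delta$, abstains on $\mu$-mass at most $\varepsilon$.

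The width of a convex body $K$ along $z$ is
$$\omega_K(z)=\max_{u\in K}\langle u,z\rangle-\min_{u\in K}\langle u,z\rangle .$$
This is a norm in $z$. We use two classical facts about the centroid $c$ of $K$. Every closed halfspace containing $c$ contains at least $1/e$ of the volume of $K$ [Grünbaum, 1960]. Moreover, $\max_{u\in K}\langle u-c,z\rangle\ge\omega_K(z)/(d+1)$ for all $z$ [Bonnesen and Fenchel, 1934]. Finally, we fix
$$m=\Big\lceil 2d\log_2\frac{17}{\gamma^2}\Big\rceil,\qquad \tau=\frac{\gamma}{128d^2},\qquad R=\Big\lceil \frac{d\ln(4/\tau)}{\ln(4/3)}\Big\rceil,\qquad k=d\log_2\frac d\gamma .$$
Both $m$ and $R$ are $O(k)$.

## 3 Learning halfspaces in bounded memory

In this section we show that both classes are learnable with polynomial memory. The algorithm is called SweepLearn.

**Theorem 1.** *For all $\varepsilon,\delta\in(0,1)$, SweepLearn is a deterministic $(\varepsilon,\delta)$-reliable learner for $H(X,\gamma)$. It stores $O(k)$ points, makes $O(k^2)$ queries, and reads $O(k^3\varepsilon^{-1}\log(k/\delta))$ points. Every label that it outputs is inferred from its stored points.*

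*On the grid, with $\ell=\log(Nd)$, it stores $O(d^2\ell)$ points, makes $O(d^3\ell^2)$ queries, and reads $\mathrm{poly}(d,\ell)\,\varepsilon^{-1}\log(2/\delta)$ points.*

The learner of Hopkins et al. [2021] compresses its sample after each round and never loses an inference. By Theorem 4 below, that strategy needs exponential memory here. SweepLearn instead guesses a halfspace, and uses unlabeled points to assemble a short proof that the guess is right. Queries serve only to check the proof. If a step fails, the learner keeps the two points responsible and forgets the rest of the proof.

### 3.1 SweepLearn and inflated chains

A *chain* is a sequence $y_0=0,y_1,\dots,y_j$ of points of $B$. Its steps are $z_i=y_i-y_{i-1}$, and we let
$$Z_i=\frac\gamma2B+[-1,1]z_1+\dots+[-1,1]z_i .$$
The chain is *increasing for $u$* if $\langle u,z_i\rangle\ge0$ for all $i$. It is *irredundant* if $z_i\notin Z_{i-1}$ for all $i$.

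**Lemma 1 (Inflated chains).** *Let $y_0,\dots,y_j$ be a chain.*

*(a) If it is increasing for $u\in B$, then $\langle u,y\rangle\ge-\gamma/2$ for all $y\in y_j+Z_j$.*

*(b) If it is irredundant, then $j\le m$.*

*(c) If it is irredundant and lies in a scaled copy of $\{-N,\dots,N\}^d$, then $j=O(d\log(Nd))$.*

*Sketch of the proof.* The steps of an increasing chain have nonnegative values that add up to $\langle u,y_j\rangle$, which gives (a). Each irredundant step doubles the determinant of $\frac{\gamma^2}4I+\sum_i z_iz_i^\top$, and also doubles the number of subset sums of the steps. This gives (b) and (c). ∎

The guess is the centroid $c$ of a convex body $K$, initially $2B$. We call $z$ a *cut* if
$$\|z\|\le2,\qquad \langle w,z\rangle\le0,\qquad \langle c,z\rangle\ge-\tau,\qquad \omega_K(z)\ge\gamma/8 .$$
Applying the cut replaces $K$ with $K\cap\{u:\langle u,z\rangle\le\tau\}$.

**Lemma 2.** *The body $K$ always contains $w$, and at most $R$ cuts can be applied.*

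We can now describe one *sweep*. Let $\sigma(x)=1$ if $\langle c,x\rangle\ge0$ and $\sigma(x)=-1$ otherwise, and write $\bar x=\sigma(x)x$. Given a chain $y_0,\dots,y_j$, consider the points $x\in X$ with $\langle c,\bar x-y_j\rangle\ge0$. Such a point is *settled at stage $j$* if
$$\bar x-y_j\in Z_j\qquad\text{or}\qquad\omega_K(\bar x-y_j)<\gamma/8 ,$$
and is a *candidate at stage $j$* otherwise. The sweep starts with $j=0$ and repeats the following steps.

1. Read a block of $T$ points, retaining only a candidate $x$ that minimizes $\langle c,\bar x\rangle$.
2. If the block has no candidate, halt. Give label $\sigma(x')$ to every $x'$ settled at one of the stages $0,\dots,j$, and abstain elsewhere.
3. Otherwise set $y_{j+1}=\bar x$. Query the label of $x$ and, if $j\ge1$, compare $x$ with the previous point of the chain.
4. If the answers show that $\langle w,z_{j+1}\rangle\ge0$, increase $j$. If not, apply the cut $z_{j+1}$, discard the chain, and start a new sweep.

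*Sketch of the proof of Theorem 1.* Chains are irredundant, so each sweep is short. By Lemma 2 there are few sweeps. A settled point has $\langle w,\bar x\rangle>-\gamma$, so the margin forces its label to be $\sigma(x)$. The final classifier abstains only on candidates that are lower than all candidates seen in their block, and these have small mass. The full proofs are in Appendices A–C. ∎

**Remark (counters).** The only part of the state that depends on $\varepsilon$ or $\delta$ is the counter that measures a block. It can be replaced by a biased coin (Appendix C).

**Remark (running time).** Exact centroids are hard to compute, but they can be avoided. Replace $Z_j$ by the ellipsoid inside it that is used in Appendix A. Parts (a) and (b) of Lemma 1 remain valid. Also keep $K$ an ellipsoid, by applying the shallow-cut update of Grötschel et al. [1988, Section 3.3]. For a cut that passes within $\omega_K(z)/(4d)$ of the center or is deeper, as ours are, this update encloses the retained part in an ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/d)}$. The bound on the number of sweeps grows by a factor $O(d)$. The learner then stores the chain and $O(d^2)$ real numbers, and uses $\mathrm{poly}(k)$ arithmetic operations and square roots per stream point.

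## 4 A nearly linear number of queries

In this section we bring the query complexity down from quadratic to nearly linear in $d$. The result improves on Kane et al. [2017] even when memory is unlimited.

**Theorem 2.** *Recall that $m=O(d\log(2/\gamma))$.*

*(i) For every finite pool $X\subseteq B$ and every $w\in H(X,\gamma)$, all labels can be found with certainty using $O\big(m\log m\cdot\log\frac d\gamma\big)$ queries in expectation.*

*(ii) There is an $(\varepsilon,\delta)$-reliable streaming learner for $H(X,\gamma)$ that stores $O\big(m\log\frac d{\gamma\delta}\big)$ points, makes $O\big(m\log m\cdot\log\frac d{\gamma\delta}\big)$ queries, and reads $\mathrm{poly}(d/\gamma)\,\varepsilon^{-1}\log^2(2/\delta)$ points.*

Boosting needs a number of rounds that is logarithmic in the number of essentially different points. A margin alone bounds that number by $(2/\gamma)^{O(d)}$. Our key observation is that $O(k)$ queries reduce it to $O(d^2/\gamma)$.

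Let $K$ and $c$ be as in Section 3. Split $[-2,2]$ into $q=\lceil4/\tau\rceil$ intervals of length at most $\tau$, and group the points into *buckets* according to the interval that contains $\langle c,x\rangle$. Two points of one bucket *clash* if $\omega_K(x-x')\ge\gamma/8$. The centroid regards a clashing pair as nearly tied, so comparing the pair yields a cut *whatever the answer is*. Hence at most $R$ clashes have to be resolved. Once none is left, all points of a bucket have almost the same value under $w$, and so they have the same label.

It remains to label the buckets. For a finite sample $S$, let
$$Q(S)=\{y\in\mathbb R^d:\ \langle u,y\rangle\ge-\gamma/2\text{ for every }u\in B\text{ that agrees with }w\text{ on }S\}.$$
We say that $S$ *covers* $x\in X$ if $sx\in Q(S)$ for some sign $s$. By the margin, this sign is the label of $x$.

**Lemma 3.** *Every finite $S\subseteq X$ has a subset of at most $m$ points that covers all of $S$. Consequently, for any distribution on $X$, a sample of $2m$ independent points leaves uncovered an expected mass of at most $1/2$.*

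*Sketch of the proof of Theorem 2.* In a pool, resolve all clashes, choose one point from each bucket, and apply Lemma 3 for about $\log_2q$ rounds. In a stream we cannot afford to store a point from each bucket. We therefore search for clashes one bucket at a time, and then boost under a distribution that gives all heavy buckets comparable weight. After about $\log_2 (q/\delta)$ rounds, a typical point of every heavy bucket is covered. Inflating the covered regions then captures almost all of each such bucket. See Appendices D and E. ∎

## 5 Sample compression

We now turn to the two notions of Definition 1, which behave very differently.

### 5.1 Certificates are small

**Theorem 3.** *In $H(X,\gamma)$, every sample has a certificate of size at most $m=O(d\log(2/\gamma))$, and the inference dimension is at most $m+1$. On the grid, every sample has a certificate of size $O(d\log(Nd))$.*

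*Conversely, for every $\gamma\le1/(1000d)$, there are a set $X$ of $\Omega(d\log(1/\gamma))$ points and a target $w\in H(X,\gamma)$ such that no $x\in X$ belongs to $I_w(X\setminus\{x\})$.*

The upper bound removes a factor $\log d$ from the inference dimension bound of Kane et al. [2017]. The proof is in Appendix F.

**Remark.** The converse gives the lower bounds announced in the introduction. Let $\mu$ be uniform on this $X$. If a point appears in no query, some hypothesis gives it the opposite label and produces the same run, so a reliable learner must abstain on it. To abstain on mass at most $1/2$, the learner therefore needs $|X|/4$ queries. If its labels are inferred from its stored points, it must also store $|X|/2$ points. Thus, for $\gamma\le1/(1000d)$, the memory in Theorem 1 is optimal for such learners. In the same range, Theorem 2(i) is optimal up to a factor $O(\log m\cdot\log(1/\gamma))$, a gap that we do not close.

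### 5.2 Lossless compression is exponentially large

**Theorem 4.**

*(i) Every class $H(X,\gamma)$ has a lossless compression scheme of size $2d(1+1/\gamma)^d$. For every $\gamma\le1/12$, there is an $X$ for which any such scheme has size at least $(12\gamma)^{-(d-2)/2}$.*

*(ii) Any lossless compression scheme for the grid class has size at least $(N+1)^{n-2}/n$, where $n=\lfloor(d-1)/2\rfloor$.*

*Both lower bounds hold for samples whose labels are all positive.*

*Sketch of the proof.* Comparing two sample points reveals the sign of the target on their difference. We build samples in which exponentially many comparisons each determine the label of a different point outside the sample. The differences are in convex position, so none of these comparisons follows from the others. The upper bound is an application of Helly's theorem. See Appendix G. ∎

**Remark.** Hopkins et al. [2021, Section 5.1] remark that, on a finite domain, inference dimension and lossless compression agree up to a factor $\log|X|$. The boosting argument behind that remark produces certificates. Theorem 4(ii) with $N=1$ shows that it does not extend to the preservation of all inferences.

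In infinite dimension the separation becomes absolute.

**Theorem 5.** *There is a subset $X$ of the unit ball of $\ell_2$ such that $H(X,1/6)$ has no lossless compression scheme of finite size, and yet, for all $\varepsilon$ and $\delta$, has an $(\varepsilon,\delta)$-reliable learner that stores two points and makes two queries.*

# Appendix

## A Proof of Lemma 1

**(a)** For $y\in y_j+Z_j$ we have
$$\langle u,y\rangle\ge\langle u,y_j\rangle-\frac\gamma2-\sum_{i\le j}|\langle u,z_i\rangle|=-\frac\gamma2 ,$$
because the terms $\langle u,z_i\rangle$ are nonnegative and sum to $\langle u,y_j\rangle$.

**(b)** Let $M_i$ be the $d\times(d+i)$ matrix $[\frac\gamma2I,z_1,\dots,z_i]$, and let $A_i=M_iM_i^\top$. The ellipsoid $\{z:z^\top A_i^{-1}z\le1\}$ is the image under $M_i$ of the unit ball of $\mathbb R^{d+i}$, so it is contained in $Z_i$. Irredundancy therefore gives
$$\det A_i=(1+z_i^\top A_{i-1}^{-1}z_i)\det A_{i-1}\ge2\det A_{i-1}.$$
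Since $\|z_i\|\le2$, the AM–GM inequality gives $\det A_j\le(\gamma^2/4+4j/d)^d$. With $t=j/d$ we obtain $2^t\le1+16t/\gamma^2$. If $t\ge4$, then $t\le2^{t/2}$, and so $2^{t/2}\le17/\gamma^2$. Hence $t\le2\log_2(17/\gamma^2)$, a bound that also holds when $t<4$.

**(c)** Suppose that two distinct subsets of the steps have the same sum. Solving for the step of largest index in their symmetric difference gives $z_i\in Z_{i-1}$, a contradiction. So the $2^j$ subset sums are distinct. After rescaling, they are integer vectors with entries in $[-2Nj,2Nj]$. Thus $2^j\le(4Nj+1)^d$, which implies $j=O(d\log(Nd))$. ∎

## B Proof of Lemma 2

Every cut has $\|z\|\le2$ and $\langle w,z\rangle\le0$. Hence $K$ always contains the ball $w+\frac\tau2B$, whose volume is $(\tau/4)^d$ times that of $2B$. By the definition of $R$, it suffices to show that each cut removes at least a quarter of the volume.

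Let $g(u)=\langle u-c,z\rangle$, and let $p\in K$ maximize $g$. Then $g(p)\ge\omega_K(z)/(d+1)\ge\gamma/(16d)$, so $\lambda=2\tau/g(p)$ is at most $1/(4d)$. Consider the set
$$K'=\lambda p+(1-\lambda)\big(K\cap\{g\ge0\}\big)\subseteq K .$$
On $K'$ we have $g\ge2\tau$, and hence $\langle u,z\rangle\ge\tau$. So the cut removes $K'$, up to a null set. By Grünbaum's inequality,
$$\frac{\operatorname{vol}K'}{\operatorname{vol}K}\ge\frac1e\Big(1-\frac1{4d}\Big)^d\ge\frac3{4e}>\frac14 .\qquad∎$$

## C Proof of Theorem 1

Let $b=(R+1)(m+1)$, $\alpha=\varepsilon/(m+1)$ and $T=\lceil\alpha^{-1}\ln(b/\delta)\rceil$.

**The algorithm is well defined.** By induction, the accepted chain is increasing for $w$, so $\langle w,y_j\rangle\ge0$. If the label of the new point $x$ is not $\sigma(x)$, then $\langle w,y_{j+1}\rangle<0$ and thus $\langle w,z_{j+1}\rangle<0$. Otherwise $\langle w,y_{j+1}\rangle>0$. This settles the case $j=0$, and for $j\ge1$ the comparison gives the sign of $\langle w,z_{j+1}\rangle$. Since $x$ is a candidate, we have $\langle c,z_{j+1}\rangle\ge0$ and $\omega_K(z_{j+1})\ge\gamma/8$. So $z_{j+1}$ is a cut whenever $\langle w,z_{j+1}\rangle<0$.

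**Queries and memory.** A candidate also satisfies $z_{j+1}\notin Z_j$. Each chain, including a final rejected step, is therefore irredundant and has at most $m$ steps. By Lemma 2 there are at most $R+1$ sweeps. In total there are at most $2m(R+1)$ queries and $b$ blocks, and $bT=O(k^3\varepsilon^{-1}\log(k/\delta))$.

A cut is described by at most two stream points and their signs, and the cuts determine $K$ and $c$. The learner stores these points, the current chain, the best candidate and the incoming point. This amounts to at most $2R+m+2$ points.

**Reliability.** Let $x$ be settled at stage $i$ of the last sweep. If $\bar x-y_i\in Z_i$, then $\langle w,\bar x\rangle\ge-\gamma/2$ by Lemma 1(a). Otherwise, since $w$ and $c$ both lie in $K$,
$$\langle w,\bar x\rangle\ge\langle w,\bar x-y_i\rangle\ge\langle c,\bar x-y_i\rangle-\omega_K(\bar x-y_i)>-\gamma/8 .$$
In both cases the margin forces $\langle w,\bar x\rangle\ge\gamma$, so the label is $\sigma(x)$. Any hypothesis that agrees with $w$ on the stored points also lies in $K$ and makes the chain increasing. The same argument applies to it, so the label is inferred from the stored points.

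**Abstention.** Fix a block and condition on the past. Let $\phi(x)=\langle c,\bar x\rangle\le 2$ for candidates, and let $\phi(x)=3$ for all other points. Say that the block *misses* $x$ if $\phi(x)$ is strictly smaller than every value of $\phi$ in the block.

Let $t$ be the least number with $\mu(\phi\le t)\ge\alpha$, so that $\mu(\phi<t)\le\alpha$. If the block contains a point with $\phi\le t$, it misses mass at most $\alpha$. Therefore
$$\Pr(\text{the block misses mass greater than }\alpha)\le(1-\alpha)^T\le e^{-\alpha T}.\tag{1}$$
By a union bound, with probability at least $1-\delta$ no block misses mass greater than $\alpha$.

Suppose that the last sweep ends at stage $j$ and that the classifier abstains on $x$. Let $i\le j$ be the largest index with $\langle c,y_i\rangle\le\langle c,\bar x\rangle$. It exists because $y_0=0$. The point $x$ is not settled at stage $i$, so it is a candidate at that stage. If $i<j$, then $\langle c,\bar x\rangle<\langle c,y_{i+1}\rangle$. If $i=j$, the block contained no candidate. In either case the block of stage $i$ misses $x$. The abstention mass is thus at most $(m+1)\alpha=\varepsilon$.

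**The grid.** Write the target as a linear function of $(x,1)\in\mathbb Z^{d+1}$. All answers are determined by its signs on the vectors $a$ of the form $(x,1)$ or $(x,1)\pm(x',1)$. These vectors have entries of absolute value at most $2N$. For each $a$, impose $\langle u,a\rangle\ge1$, $\langle u,a\rangle=0$ or $\langle u,a\rangle\le-1$, according to that sign. This linear system is feasible, so by Cramer's rule it has a solution with entries of absolute value at most $(d+1)!\,(2N)^{d+1}$.

This solution gives the same answers as the target. After scaling it and the points into the unit ball, we obtain a margin $\gamma$ that depends only on $N$ and $d$, with $\log(1/\gamma)=O(d\ell)$. Hence $R=O(d^2\ell)$. By Lemma 1(c), we may replace $m$ with $O(d\ell)$ throughout. The stated bounds follow. ∎

**Removing the counter.** After each point, end the block with probability $p=\alpha\delta/b$. The block then avoids a given set of mass at least $\alpha$ with probability at most $\sum_{t\ge1}p(1-\alpha)^t\le\delta/b$. This bound replaces (1), at the cost of a longer stream.

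**Labeling a stream online.** Inequality (1) holds for every $\alpha\in(0,1]$. Integrating the union bound shows that, for any block length $T$, the expected abstention mass is at most $(m+1)(1+\ln b)/T$.

Divide the stream into epochs $t=0,1,\dots$ of length $b2^t$, and run SweepLearn with $T=2^t$ in epoch $t$. Label each arriving point with the classifier of the previous epoch. Query its label if that classifier abstains, or if $t=0$. Each epoch costs $O(mR+bm\log b)=O(k^3\log k)$ expected queries. There are $O(\log n)$ epochs, and only two states are kept at any time.

## D Proof of Lemma 3

Multiply each point of $S$ by its label, and call the results the signed points. Start with $y_0=0$. Given $y_0,\dots,y_j$, let $y_{j+1}$ minimize $\langle w,\cdot\rangle$ among the signed points outside $\bigcup_{i\le j}(y_i+Z_i)$. Stop when no such point is left.

Signed points have positive values, and the set over which we minimize only shrinks. So the chain is increasing for $w$. It is irredundant by construction, and hence has at most $m$ steps. Let $W\subseteq S$ be the set of points used. The chain is increasing for every $u\in B$ that agrees with $w$ on $W$. Lemma 1(a), applied to each prefix, shows that all signed points lie in $Q(W)$.

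Now draw $2m+1$ independent points. By the first part, we can mark at most $m$ of them so that the marked points cover all the others. Since $Q(S)$ grows with $S$, every unmarked point is covered by the remaining $2m$ points. By exchangeability, the first $2m$ points fail to cover the last one with probability at most $m/(2m+1)<1/2$. ∎

## E Proof of Theorem 2

Suppose that $x$ and $x'$ clash. Two labels and one comparison determine the sign of $\langle w,x-x'\rangle$. Choose $z=\pm(x-x')$ with $\langle w,z\rangle\le0$. The points share a bucket, so $|\langle c,z\rangle|\le\tau$, and $z$ is a cut. To *resolve* the clash, we apply this cut and recompute $c$ and the buckets. By Lemma 2 this happens at most $R$ times.

Define the symmetric set
$$D=\{z:\ |\langle c,z\rangle|\le\tau,\ \omega_K(z)\le\gamma/4\}.$$
Since $w,c\in K$, we have
$$|\langle w,z\rangle|\le\tau+\gamma/4<\gamma/2\qquad\text{for all }z\in D.\tag{2}$$

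### Part (i): pools

Resolve clashes until none is left. Any two points of a bucket now differ by an element of $D$. By (2) and the margin, they have the same label.

Choose one representative from each nonempty bucket. In each round, draw $2m$ independent uniform samples from the representatives not yet covered. Query their labels and sort them, using $O(m\log m)$ queries, and label the representatives that they cover. By Lemma 3, the expected number of representatives left after $t$ rounds is at most $q2^{-t}$. The expected number of rounds is therefore at most $\sum_{t\ge0}\min(1,q2^{-t})=O(\log q)$. The expected number of queries is at most $3R+O(m\log m\log q)$, and $\log q=O(\log(d/\gamma))$.

### Part (ii): streams

Set
$$\alpha=\frac\varepsilon{2q},\quad \beta=\frac1{4q},\quad T=\Big\lceil\frac1\alpha\ln\frac{6q(R+1)}\delta\Big\rceil,\quad r=\Big\lceil\log_2\frac3{\beta\delta}\Big\rceil,\quad J=\Big\lceil\frac{16mr}\beta\Big\rceil .$$

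**Phase 1.** Visit the buckets in turn. For each bucket, read $T$ points and keep the first one that falls in it as its *anchor*. Skip the bucket if there is none. Otherwise read $T$ more points. If one of them clashes with the anchor, resolve the clash and restart the phase with the new $K$. If not, forget the anchor and move on. The phase ends after a complete visit with no clash.

There are at most $q(R+1)$ visits to buckets. In each visit, a bucket of mass at least $\alpha$ gets no anchor with probability at most $e^{-\alpha T}$. Similarly, if the points that clash with the anchor have mass at least $\alpha$, they are all overlooked with probability at most $e^{-\alpha T}$. With probability at least $1-\delta/3$, none of these events occurs. Assume this from now on.

Call a final bucket *heavy* if its mass is at least $2\alpha$. Its *core* is the set of its points that do not clash with its last anchor. The core contains all of the bucket except for mass less than $\alpha$. By the triangle inequality for $\omega_K$, any two points of a core differ by an element of $D$.

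**Phase 2.** An *attempt* picks one of the $q$ buckets uniformly, reads $T$ points, and returns the first one that falls in that bucket, if any. Let $\nu(A)$ be the probability that an attempt returns a point of $A$. On a bucket of mass $p$, the measure $\nu$ is proportional to $\mu$ and has total mass $(1-(1-p)^T)/q$. For a heavy bucket this is at least $1/(2q)$. A core holds more than half of its bucket, so every core has $\nu$-mass greater than $\beta$.

Make attempts one after another. Store each returned point that is not covered by any completed batch. When $2m$ new points have been stored, query their labels, sort them, and declare them a completed batch. Stop after $r$ batches or $J$ attempts, whichever comes first. Give label $s$ to $x$ if
$$sx\in Q(S)+D\quad\text{for some completed batch }S,$$
and abstain otherwise.

**Reliability.** If $sx\in Q(S)+D$, then (2) gives $\langle w,sx\rangle>-\gamma$. So $s$ is the label of $x$.

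**Abstention.** Let $U_t$ be the set of points covered by none of the first $t$ batches. Ignore the limit $J$ for the moment, and set $U_{t+1}=U_t$ if $\nu(U_t)=0$. Batch $t+1$ consists of independent draws from $\nu$ conditioned on $U_t$. Lemma 3 gives $\mathbb E\,\nu(U_r)\le2^{-r}$, so $\nu(U_r)>\beta$ with probability at most $\delta/3$.

While the uncovered set has $\nu$-mass greater than $\beta$, each attempt stores a point with probability greater than $\beta$. By a Chernoff bound, the probability that this persists for $J$ attempts and fewer than $2mr$ points are stored is at most $e^{-2mr}\le\delta/3$.

Thus, with overall probability at least $1-\delta$, Phase 1 succeeds and the final uncovered set has $\nu$-mass at most $\beta$. Every core then contains a covered point, and so the whole core is labeled. The classifier abstains on mass at most $2\alpha$ in each bucket, and on mass at most $2\alpha q=\varepsilon$ in total.

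**Resources.** The learner stores $2R+2mr+O(1)$ points. It records the answers by keeping each batch in sorted order, with one bit per point for the label and one for ties. It makes $3R+O(rm\log m)$ queries and reads at most $(2q(R+1)+J)\,T$ points. Since $r=O(\log\frac d{\gamma\delta})$, these are the claimed bounds. ∎

## F Proof of Theorem 3

Covered points are inferred, so Lemma 3 gives certificates of size at most $m$. In a set of $m+1$ points, any point outside the certificate is inferred from the others. On the grid, use the reduction in Appendix C, and bound the chain of Appendix D by Lemma 1(c).

For the lower bound, let $n=\lfloor d/3\rfloor$ and $L=\lfloor\log_{1000}(1/(\gamma\sqrt d))\rfloor$. As $\gamma\le1/(1000d)$, we have $L\ge1$ and $L=\Omega(\log(1/\gamma))$. Take $n$ disjoint triples of coordinates. For $1\le i\le n$ and $1\le j\le L$, let $x_{ij}$ equal $60^j(1,j,j^2)$ on the $i$-th triple and zero elsewhere. A linear function is specified by polynomials $P_1,\dots,P_n$ of degree at most two, and its value at $x_{ij}$ is $60^jP_i(j)$.

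Let $\theta_i=1+i/n\in(1,2]$. The target has $P_i\equiv\theta_i$. It makes all points positive, and orders them strictly, first by $j$ and then by $i$.

Fix a point $x_{ah}$, and let $g(j)=(j-h)^2+1$. Consider the linear function given by
$$P_i=\theta_i\,g/10\quad(i<a),\qquad P_a=g-3/2,\qquad P_i=\theta_i\,g\quad(i>a).$$
It is negative at $x_{ah}$, because $P_a(h)=-1/2$. For $j\ne h$ we have $g(j)\ge2$, so $g(j)/4\le P_a(j)<g(j)$. Hence, leaving out $x_{ah}$, the values at level $j$ increase strictly with $i$ and lie in the interval $\big(60^jg(j)/10,\ 2\cdot60^jg(j)\big]$. Since $g(j)\le3g(j+1)$ for all integers $j$, these intervals are disjoint and increase with $j$. So this function agrees with the target on all the other points and flips the label of $x_{ah}$.

All the values above have absolute value at least $1$. The points have norm at most $\sqrt3\,L^260^L$, and the coefficient vectors have norm at most $6L^2\sqrt d$. Scale both into $B$. Since $11L^4\le16^L$, the margin is at least
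$$\frac1{11L^460^L\sqrt d}\ge\frac1{1000^L\sqrt d}\ge\gamma .$$
The set has $nL=\Omega(d\log(1/\gamma))$ points. ∎

## G Proof of Theorem 4

**Upper bound in (i).** Two hypotheses that label $X$ differently are at distance at least $2\gamma$. By a volume argument, there are at most $(1+1/\gamma)^d$ labelings. The hypotheses that induce a given labeling form a convex set.

In terms of the signed points $y$ of $S$, a vector $u$ agrees with $w$ on $S$ exactly when all the values $\langle u,y\rangle$ are positive and all the values $\langle u,y-y'\rangle$ have prescribed signs. These are finitely many convex conditions. Each involves at most two points, and $w$ satisfies all of them.

Consider a labeling that no hypothesis agreeing with $w$ on $S$ induces. By Helly's theorem, at most $d$ of the conditions already exclude it. Let $W$ consist of the points involved, over all such labelings. Then $W$ excludes the same labelings as $S$, so it is lossless, and $|W|\le2d(1+1/\gamma)^d$.

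**Lower bound in (i).** Let $p_1,\dots,p_M$ be a maximal set of unit vectors in $\mathbb R^{d-1}$ with pairwise inner products at most $1-6\gamma$. The caps around them of angle $\varphi=\arccos(1-6\gamma)$ cover the sphere. Each cap has normalized measure at most $\frac12(\sin\varphi)^{d-2}$, and $\sin^2\varphi\le12\gamma$. Hence $M\ge2(12\gamma)^{-(d-2)/2}$. Define
$$v_a=\frac{(1,p_a)}{\sqrt2},\qquad w_a=\frac{(1-2\gamma,-p_a)}{\sqrt2},\qquad s_a=\Big(\frac12,0\Big)+\frac1{10M}\sum_{i=1}^av_i .$$
Let $S=\{s_0,\dots,s_M\}$, let $X=S\cup\{v_1,\dots,v_M\}$, and let the target be $w=(1,0)$. We have $\langle w_a,v_a\rangle=-\gamma$, and $\langle w_a,v_i\rangle\ge2\gamma$ for $i\ne a$. Moreover, $\langle w_a,s_i\rangle\ge\frac5{12\sqrt2}-\frac1{10}>\gamma$ for all $i$. So $w$ and all the $w_a$ belong to $H(X,\gamma)$.

The target is positive and strictly increasing along $s_0,\dots,s_M$. Any $u$ that agrees with it on $S$ has $\langle u,v_a\rangle>0$ for all $a$. Thus every $v_a$ belongs to $I_w(S)$.

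Now omit $s_a$, where $1\le a\le M-1$. The step from $s_{a-1}$ to $s_{a+1}$ is a positive multiple of $v_a+v_{a+1}$, and $\langle w_a,v_a+v_{a+1}\rangle\ge\gamma$. So $w_a$ agrees with $w$ on $S\setminus\{s_a\}$, but it labels $v_a$ negative. A lossless subset must therefore contain $s_1,\dots,s_{M-1}$, and $M-1\ge(12\gamma)^{-(d-2)/2}$.

**Lower bound in (ii).** Write points as $(t,u,v)$, where $t$ is a scalar and $u,v\in\{0,\dots,N\}^n$. Set any remaining coordinate to zero. By pigeonhole, there is an integer $\rho\ge1$ for which the set $A=\{a\in\{0,\dots,N\}^n:\|a\|^2=\rho\}$ has at least $((N+1)^n-1)/(nN^2)$ elements.

Let $S$ consist of the origin and of the pair of points $(0,0,a)$ and $(1,a,a)$ for each $a\in A$. Let $V(v)=(4\rho+4)\sum_iv_i(N+1)^{i-1}$, and define
$$f=1+2t+V(v),\qquad f_a=1-2t+4\big(\rho t-\langle a,u\rangle\big)+V(v).$$
These functions take odd values on the grid, so they belong to the class. The target is $f$. Any affine $h$ that agrees with $f$ on $S$ satisfies
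$$h(1,a,0)=h(0,0,0)+h(1,a,a)-h(0,0,a)>0 .$$
Hence every point $(1,a,0)$ with $a\in A$ is inferred from $S$.

For $a'\in A\setminus\{a\}$ we have $0\le\langle a,a'\rangle\le\rho-1$. So $f_a(1,a',a')-f_a(0,0,a')$ lies in $[2,4\rho-2]$, whereas for $a'=a$ it equals $-2$. Under both $f$ and $f_a$, the two values of the pair of $a'$ lie in $1+V(a')+[-2,4\rho-2]$. These intervals are disjoint, and they lie above the value $1$ taken at the origin.

Thus $f_a$ and $f$ give the same answers on $S$, except for the comparison within the pair of $a$. Since $f_a(1,a,0)=-1$, a lossless subset must contain that pair. Its size is therefore at least $2|A|\ge(N+1)^{n-2}/n$. ∎

## H Proof of Theorem 5

Let $e,v,e_1,e_2,\dots$ be orthonormal vectors. Let $X$ consist of the point $v$ and the closed ball of radius $1/10$ around $e/2$. The ball has diameter $1/5$, which is less than twice the margin $1/6$, so every hypothesis is constant on it.

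The learner reads $\lceil\frac2\varepsilon\ln\frac2\delta\rceil$ points and queries the label of the first point that it sees in each of the two parts of $X$. With probability at least $1-\delta$, it sees every part of mass at least $\varepsilon/2$. It is therefore $(\varepsilon,\delta)$-reliable.

Now fix $M\ge2$, and let $\bar e=\frac1M\sum_{a\le M}e_a$. For $1\le a\le M$, define
$$g_a=v+2M(e_a-\bar e),\qquad s_a=\Big(\frac12+\frac a{20M}\Big)e,\qquad s_a'=s_a+\eta g_a ,$$
and let $S$ consist of the points $s_a$ and $s'_a$. Let $w=(e+v)/\sqrt3$ and $w_a=(e-v-e_a)/\sqrt3$. These vectors have norm at most one. Their values on the ball are at least $\frac1{2\sqrt3}-\frac1{10}>\frac16$, and their values at $v$ are $\pm1/\sqrt3$. So they belong to $H(X,1/6)$. Choose $\eta>0$ so small that $S$ lies in the ball and that none of these hypotheses interleaves two different pairs $\{s_i,s_i'\}$.

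We have $\langle w,g_i\rangle>0$ for all $i$, and $\sum_ig_i=Mv$. Hence $v\in I_w(S)$. On the other hand, $\langle w_a,g_i\rangle=1/\sqrt3>0$ for $i\ne a$, while $\langle w_a,v\rangle<0$. So $w_a$ agrees with $w$ on any subset of $S$ that omits $s_a$ or $s_a'$, and it gives $v$ the opposite label. A lossless subset must therefore contain all $2M$ points of $S$. Since $M$ is arbitrary, no scheme of finite size exists. ∎
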